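\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\reg}{\mathcal{R}}
\newcommand{\util}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{\Large How Far Is Chiseling from Optimal? Constant and Near-Quadratic Gaps in Subgroup Selection with Binary Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A valid subgroup selection procedure reports, with probability at most $\alpha$, a region of covariate space whose mean outcome fails to exceed a cutoff. Chiseling and its special case, data splitting, achieve this by testing the region on observations inside it that were hidden during selection. For i.i.d.\ data with binary outcomes, we determine how many more samples this strategy can need than an arbitrary valid procedure with $n$ samples. For normalized expected policy utility, data splitting with $O(n)$ samples comes within $\alpha+\eps$ of any such procedure, at every distribution. For power, $O(n^2)$ samples always suffice, and on some problems every chiseling procedure needs $n^{2-o(1)}$. A polynomial gap already occurs in logistic regression with $d$ independent Gaussian or Rademacher covariates, dense coefficients, and a cutoff above the population mean. There chiseling needs at least order $d/\log d$ samples. A new procedure needs $O(d^{1-c})$ for some $c>0$, and attains the optimal order $\sqrt d$ for cutoffs near the mean. It certifies a hyperrectangle too small to be tested directly. It is valid in finite samples for every regression function, provided that the signs of the covariates are independent fair coins.
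\end{abstract}

\section{Introduction}

\subsection{Motivation}

Suppose an experiment shows that a treatment, or a library of candidate molecules, falls short on average. The investigator may still hope to name a subgroup that does well and to back the claim with an error guarantee. The standard approach learns the subgroup on part of the data and tests it on the rest. \citet{CSJ} introduced a more flexible framework, \emph{chiseling}, in which the analyst gradually shrinks a region, learns from every point that leaves it, and tests on the points that remain. Their experiments show large gains over data splitting.

Those experiments leave open how much more there is to gain. The error guarantee does not ask for a hidden test sample, nor even for the subgroup to contain any observations. Could a procedure of a different kind succeed with far fewer samples than any instance of chiseling? There is an apparent reason to doubt it: with no model for the outcome, observations outside a fixed region say nothing about the mean inside it. That reasoning, however, does not extend to a random region.

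\subsection{Our contribution}

We compare the chiseling framework with the class of all valid procedures, for binary outcomes and a fixed cutoff. We use two criteria proposed by \citet{CSJ}, expected policy utility and power, and they give different answers.

\emph{In utility, the loss is a constant factor.} Any valid procedure with $n$ samples can be converted into a data splitting procedure with $O(n)$ samples whose normalized expected utility is lower by at most $\alpha+\eps$ (Theorem~\ref{thm:utility}). This holds at each distribution separately, with no restriction on the covariates or on the original procedure.

\emph{In power, the worst-case loss is quadratic, up to logarithms.} There are problems that a procedure valid under all distributions solves with $n$ samples, while chiseling with $o(n^2/\log^{12}n)$ samples has worst-case power at most $\alpha+o(1)$ (Theorem~\ref{thm:unknown}). The lower bound covers every shrinking strategy, every allocation of $\alpha$, and every conditionally valid test. Conversely, $O(n^2)$ samples always suffice (Theorem~\ref{thm:quadratic}).

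\emph{Subgroups can be certified by extrapolation, with no outcome model.} When the signs of the covariates are independent fair coins, as in a randomized factorial design, we give a finite-sample valid procedure that needs no observations in the subgroup it reports (Theorem~\ref{thm:extrap}). In dense monotone single-index models with Gaussian or Rademacher covariates and a cutoff above the mean, it needs polynomially fewer samples than chiseling. For cutoffs near the mean the comparison is $\sqrt d$ against $d/\log d$, and $\sqrt d$ is optimal (Theorem~\ref{thm:index}).

The subgroups behind these separations have very small probability mass. They are of little use as treatment policies for the sampled population. They matter when members of the subgroup can be made to order, as with molecules or product profiles.

\subsection{Related work}

\textbf{Efficiency of splitting and masking.} Data splitting \citep{Cox} is often inadmissible \citep{FST}, and conditional selective procedures can be improved by unconditional ones \citep{GS}. \citet{CLK} compare the power of masking methods in a normal means problem. \citet{LB} show that splitting is nearly optimal among black-box tests of an algorithm's risk. These works do not bound the ratio of sample sizes between chiseling and the best valid subgroup selection procedure.

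\textbf{Existence versus identification.} \citet{BBC} study the gap between showing that an improving policy exists and finding one. Our separations are of a different kind, since both competitors must name a subgroup. Our quadratic upper bound uses the original procedure only as a test of existence. Its proof adapts the hybrid and boosting arguments used to construct indistinguishable predictors \citep{TTV,DKRRY}.

\textbf{Estimation with fewer samples than dimensions.} A dense linear signal can be detected and its size estimated from order $\sqrt d$ samples \citep{ITV,VG}. \citet{KV} and \citet{KVB} use higher-order $U$-statistics to estimate how well the best predictor or policy would perform, without producing it. Our moment estimators are of this type, and rates of the form $d^{1-1/k}$ appear in \citet{KV}. What we add is a link, valid for every regression function, between such moments and the mean of an explicit subgroup.

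\textbf{Inference for designed covariates.} Distribution-free inference on a regression function is severely limited \citep{Barber}, and guarantees for designed sequences rely on reweighting observed points \citep{Fannjiang}. We use no such reweighting. Our subgroup comes from one score-function gradient step on a product distribution \citep{Williams}, a step also familiar from genetic algorithms \citep{Muhlenbein}. The analysis uses biased Fourier expansions \citep{ODonnell} and a small-step replacement argument for multilinear extensions in the spirit of \citet{CHHL}.

\section{Problem statement: comparing subgroup selection procedures}

We observe i.i.d.\ copies of $(X,Y)\in\X\times\{-1,1\}$ and fix a cutoff $\tau\in(-1,1)$ and a level $\alpha\in(0,1)$. In a trial with a fair-coin treatment $W$ and a response $Y'\in\{0,1\}$, the choice $Y=(2W-1)(2Y'-1)$ makes $\mu(x):=\E[Y\mid X=x]$ the conditional average treatment effect. For a region $\reg\subseteq\X$, let
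\[
\rho(\reg):=\Prb(X\in\reg),\qquad \mu(\reg):=\E[Y\mid X\in\reg],\qquad \util(\reg):=\E[(Y-\tau)\ind\{X\in\reg\}].
\]
The largest possible utility is $u^*:=\E(\mu(X)-\tau)_+$. A nonempty region is \emph{null} if $\util(\reg)\le0$ and \emph{non-null} otherwise.

A \emph{model} is a set of distributions that may restrict the law of $X$ but leaves the law of $Y$ given $X$ arbitrary. A procedure, possibly randomized, is \emph{valid} if it reports a null region with probability at most $\alpha$ under every distribution in the model. It abstains by reporting $\emptyset$. Its \emph{power} is $\Prb(\reg\ne\emptyset)$, and its \emph{normalized expected utility} is $\E\,\util(\reg)/u^*$. Our positive results on power bound the smaller probability of reporting a non-null region.

\begin{definition}[Chiseling; \citealp{CSJ}]\label{def:chisel}
Append an independent uniform coordinate to the covariates. Start with $\reg_0$ equal to the whole space, and let $\F_t$ be generated by the analyst's random seed and the points outside $\reg_t$. For finitely many steps $t$, the analyst chooses an $\F_t$-measurable level $\alpha_t$, score $f_t$, and cap $c_t\le\infty$, runs a test $\phi_t\in\{0,1\}$, and sets
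\[
\reg_{t+1}:=\Big\{x\in\reg_t: f_t(x)>c_t\wedge\min_{i:X_i\in\reg_t}f_t(X_i)\Big\}.
\]
The levels satisfy $\prod_t(1-\alpha_t)\ge1-\alpha$. Under every distribution in the model,
\begin{equation}\label{eq:cond}
\Prb(\phi_t=1\mid\F_t,(\phi_s)_{s<t})\le\alpha_t
\end{equation}
on the event that $\reg_t$ is null and no earlier test has rejected. The first rejected region is reported.
\end{definition}

A \emph{data splitting procedure} learns a region from part of the sample and reports it if the exact level-$\alpha$ binomial test rejects on the remaining points in that region. This is an instance of chiseling \citep[Section~3.4]{CSJ}. Our upper bounds use only data splitting, while our lower bounds cover all of Definition~\ref{def:chisel}.

\medskip
\noindent\textbf{Notation and conventions.} We write $|\cdot|$ for the Euclidean norm, $z_A:=\prod_{j\in A}z_j$ for a vector $z$ and an index set $A$, and $G$ for a standard normal variable. Integrals over $\X$ are with respect to the law of $X$. All functions and random sets are assumed measurable. Constants may depend on $\alpha$ and $\tau$.

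\section{Methodology}

\subsection{Overview of our approach}

Validity bounds the probability of error on average over the selected region, whereas \eqref{eq:cond} bounds it conditionally on that region. The difference costs little for regions that carry a fixed share of the available utility (Section~\ref{sec:utility}). For very small regions, conditional tests are powerless (Section~\ref{sec:small}). Such regions can nevertheless be certified, by using the data to check that the \emph{rule} generating them rarely produces a null one (Sections~\ref{sec:extrap}--\ref{sec:unknown}). Section~\ref{sec:quadratic} limits what this can gain.

\subsection{Data splitting nearly matches every procedure in utility}\label{sec:utility}

\begin{theorem}[Constant-factor optimality in utility]\label{thm:utility}
For every $\eps>0$ there is a constant $C=C(\eps,\alpha,\tau)$ with the following property. Given any model and any valid procedure with $n$ samples and output $\reg$, there is a data splitting procedure with at most $Cn$ samples whose output $\reg_{\mathrm{ds}}$ satisfies
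\[
\E\,\util(\reg_{\mathrm{ds}})\ \ge\ \E\,\util(\reg)-(\alpha+\eps)u^*
\]
under every distribution in the model.
\end{theorem}

A proof is given in Appendix~\ref{app:utility}. The difficulty is that $\reg$ may contain a large, randomly located part that adds noise to a holdout test and contributes no utility. We remove it by intersecting $\reg$ with a union of independent replicates. Either this leaves a region small enough to test, or an undetectable change in $\mu$ would make $\reg$ null. Validity limits the second possibility to probability about $\alpha$.

\subsection{Chiseling cannot certify small subgroups}\label{sec:small}

\begin{lemma}[Mass barrier]\label{lem:mass}
For every chiseling procedure with $N$ samples, every distribution in its model, and every $v>0$,
\[
\Prb(\reg\ne\emptyset)\ \le\ \alpha+Nv+\Prb\big(\reg\text{ is non-null and }\rho(\reg)\ge v\big).
\]
\end{lemma}

A proof is given in Appendix~\ref{app:mass}. To bound the power of all chiseling procedures at once, it therefore suffices to show that large non-null regions cannot be learned.

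\subsection{Certifying a subgroup by extrapolation}\label{sec:extrap}

Suppose that a known function $S=S(X)$ is uniform on $\{-1,1\}^d$. For example, $S$ may be the signs of independent symmetric covariates with no atom at zero. Define
\[
g_A:=\E[YS_A],\qquad b:=\E[YS],\qquad F(z):=\sum_{A\subseteq\{1,\dots,d\}}g_Az_A .
\]
By Parseval's identity, $\sum_Ag_A^2\le1$ and $|b|\le1$. For $z\in[-1,1]^d$, the value $F(z)$ is the mean outcome when the signs are drawn independently with means $z_j$. In particular, for $a\in\{-1,0,1\}^d$, the region
\[
\reg(a):=\{x:S_j(x)=a_j\text{ whenever }a_j\ne0\}
\]
has mean $F(a)$. It is a hyperrectangle when $S$ is the vector of signs.

We aim at the value $F(tb)$, for a step size $t>0$. Two facts make this possible. First, a random rounding $a$ of an estimate of $tb$ satisfies $F(a)\approx F(tb)$, even though $a$ is far from $tb$. Second, $F(tb)$ is nearly determined by the first few of the moments
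\[
M_\ell:=\sum_{|A|=\ell}g_Ab_A,\qquad\text{where } M_0=\E Y\text{ and }M_1=|b|^2 .
\]
Indeed, let $r_k(x):=(\sum_{\ell>k}x^\ell/\ell!)^{1/2}$. Cauchy--Schwarz and the bound $\sum_{|A|=\ell}b_A^2\le|b|^{2\ell}/\ell!$ give
\begin{equation}\label{eq:psi}
\Psi\le F(tb)\le\Psi+2r_k(t^2M_1),\qquad\text{where}\quad\Psi:=\sum_{\ell=0}^kt^\ell M_\ell-r_k(t^2M_1).
\end{equation}

Divide the data into batches $0,\dots,k+1$ of size $m$. Let $\hat g_A$ be the average of $YS_A$ in batch $0$, and let $\hat b^{(r)}$ be the average of $YS$ in batch $r$. Put $\hat M_0:=\hat g_\emptyset$ and
\begin{equation}\label{eq:mhat}
\hat M_\ell:=\frac1{\ell!}\sum_{j_1,\dots,j_\ell\text{ distinct}}\hat g_{\{j_1,\dots,j_\ell\}}\,\hat b^{(1)}_{j_1}\cdots\hat b^{(\ell)}_{j_\ell},\qquad1\le\ell\le k .
\end{equation}
Let $\hat\Psi$ be the plug-in estimate of $\Psi$, with $\hat M_1$ clipped to $[0,1]$ inside $r_k$.

\begin{algorithm}[ht]
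\caption{Certified extrapolation}\label{alg:extrap}
\textbf{Input:} data, step size $t>0$, degree $k\ge1$, tolerance $\eps\in(0,1)$, and $\delta\in(0,\alpha]$
\begin{algorithmic}[1]
\State Set $\eta\gets\delta\eps^2/12$ and $z\gets t\hat b^{(k+1)}$
\If{$\|z\|_\infty>2\eta$ or $\hat\Psi-3\eps\le\tau$}
\State \textbf{Return:} $\emptyset$
\EndIf
\State Independently for each $j$, set $a_j\gets\operatorname{sign}(z_j)$ with probability $|z_j|$, and $a_j\gets0$ otherwise
\State \textbf{Return:} $\reg(a)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Validity and power of extrapolation]\label{thm:extrap}
There is a constant $C=C(t,k,\eps,\delta)$ such that the following holds whenever $m\ge Cd^{k/(k+1)}$ and $S$ is uniform on $\{-1,1\}^d$, whatever the law of $Y$ given $X$.
\begin{enumerate}
\item[(a)] The output of Algorithm~\ref{alg:extrap} satisfies $\Prb(\reg\ne\emptyset,\ \mu(\reg)<\hat\Psi-3\eps)\le\delta$. In particular, the algorithm is valid.
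\item[(b)] If $\|tb\|_\infty\le\eta$ and $\Psi>\tau+4\eps$, it reports a non-null region with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

A proof is given in Appendix~\ref{app:extrap}. The theorem needs no smoothness because the regression function is fixed before $\reg(a)$ is drawn. It can be made low on any one small region without being noticed, but making it low on a typical $\reg(a)$ changes the moments that we estimate.

\subsection{Extrapolation is more efficient than chiseling}

Let $X\in\mathbb R^d$ have i.i.d.\ standard Gaussian or i.i.d.\ Rademacher coordinates, and let $S$ be its sign vector. The model consists of all distributions with this covariate law. Fix a nondecreasing link $f:\mathbb R\to[-1,1]$ with a bounded Lipschitz derivative. Logistic regression corresponds to $f(u)=\tanh(c_0+c_1u)$ with $c_1>0$. Let $\mathcal P_d$ be the set of alternatives with
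\[
\mu(x)=f(\beta\cdot x),\qquad|\beta|=1,\qquad\|\beta\|_\infty\le d^{-1/3}.
\]

\begin{theorem}[Polynomial gap in single-index models]\label{thm:index}
Suppose that $\E f(G)<\tau<\sup f$, fix $\delta\in(0,\alpha]$, and let $d\to\infty$.
\begin{enumerate}
\item[(a)] For some $k$ that does not depend on $d$ or $\delta$, a valid instance of Algorithm~\ref{alg:extrap} with $O(d^{k/(k+1)})$ samples reports a non-null region with probability at least $1-\delta$ throughout $\mathcal P_d$, for all large $d$. One can take $k=1$ if $\tau<\E f(G)+0.3\,(\E|X_1|\,\E f'(G))^2$, where $X_1$ is one coordinate of $X$.
\item[(b)] For some $c>0$, every chiseling procedure with at most $cd/\log d$ samples has power at most $\alpha+o(1)$ at some member of $\mathcal P_d$.
\item[(c)] Every valid procedure with $o(\sqrt d)$ samples has power at most $\alpha+o(1)$ at some member of $\mathcal P_d$.
\end{enumerate}
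\end{theorem}

A proof is given in Appendix~\ref{app:index}. In (b) and (c), the procedure may know both $f$ and the covariate law.

\subsection{Unknown covariate distributions}\label{sec:unknown}

Chiseling does not need to know the covariate law, whereas Algorithm~\ref{alg:extrap} does need to know the law of $S$. The next result shows that a near-quadratic gap remains when both competitors must be valid under all distributions.

\begin{theorem}[Near-quadratic gap without assumptions]\label{thm:unknown}
Fix $\delta\in(0,\alpha]$. For every large integer $B$ there are a finite covariate space and a set $\mathcal Q_B$ of alternatives with the following properties.
\begin{enumerate}
\item[(a)] Some procedure with $n=\Theta(\sqrt B\log^6B)$ samples is valid under all distributions, and reports a non-null region with probability at least $1-\delta$ throughout $\mathcal Q_B$.
\item[(b)] Every chiseling procedure with $N=o(B)$ samples, that is, $N=o(n^2/\log^{12}n)$, has power at most $\alpha+o(1)$ at some member of $\mathcal Q_B$.
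\end{enumerate}
\end{theorem}

A proof is given in Appendix~\ref{app:unknown}. The population has $B$ strata, each with its own relation between features and outcome. Pairs of observations from a common stratum suffice to verify that $Y$ is nearly a function of $X$, long before that function can be learned. The procedure then reports the exact covariate profile of one observed responder. We offer this as a worst-case example rather than a method for practice.

\subsection{The gap is at most quadratic}\label{sec:quadratic}

\begin{theorem}[Quadratic upper bound]\label{thm:quadratic}
For all $\gamma,\delta\in(0,1)$ there is a constant $C=C(\gamma,\delta,\alpha,\tau)$ with the following property. Given any model and any valid procedure with $n$ samples, there is a data splitting procedure with at most $Cn^2$ samples that reports a non-null region with probability at least $1-\delta$, under every distribution in the model at which the original procedure has power at least $\alpha+\gamma$.
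\end{theorem}

A proof is given in Appendix~\ref{app:quadratic}. Together with Theorems~\ref{thm:index} and~\ref{thm:unknown}, it shows that the worst-case exponent is exactly $2$, whether or not the covariate law is known.

\section{Practical considerations}

The upper bounds say that \emph{some} instance of chiseling competes with a given procedure. They make no claim about a default instance. The constant in Theorem~\ref{thm:utility} is large, so the theorem is consistent with the empirical gains of chiseling over data splitting.

Algorithm~\ref{alg:extrap} applies to outcomes in $[-1,1]$ after each is replaced by a random sign with that mean. For fixed $k$ it runs in time $O(md)$. The contribution of an observation to \eqref{eq:mhat} is $Y/(m\,\ell!)$ times the coefficient of $w_1\cdots w_\ell$ in $\prod_j(1+S_j\sum_{r\le\ell}w_r\hat b_j^{(r)})$, which can be computed in one pass over the coordinates. Our constants are conservative, and we have not studied the algorithm numerically.

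\section{Discussion}

With binary outcomes, testing a subgroup on its own hidden members costs only a constant factor in samples if the goal is a given share of the available utility, up to an additive $\alpha+\eps$. If the goal is to certify any subgroup at all, it can nearly square the sample size. Several questions remain.

\begin{itemize}
\item \emph{What is the best constant for utility?} Our proof gives one that is exponential in $1/\eps$.
\item \emph{Are the logarithms necessary?} Our lower bounds miss $n^2$ by a factor $\log n$ for known covariate laws and $\log^{12}n$ for unknown ones.
\item \emph{What is the optimal exponent for high cutoffs?} Theorem~\ref{thm:index} identifies it only when $k=1$ suffices. For other cutoffs it shows only that the exponent lies in $[1/2,1)$.
\end{itemize}

\appendix
\section{Proofs of main results}

Notation introduced within a proof is local to it.

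\subsection{Preliminary results}

For a fixed region $Q$ and $N$ fresh observations, let $\hat\util(Q)$ be the empirical utility and $N_Q$ the number of points in $Q$. Put
\[
w(Q):=\frac{\sqrt{N\rho(Q)+1}}N,\qquad\hat w(Q):=\frac{\sqrt{N_Q+1}}N .
\]

\begin{lemma}[Holdout estimates]\label{lem:holdout}
Let $A\ge1$.
\begin{enumerate}
\item[(a)] With probability at least $1-7/A^2$, we have $|\hat\util-\util|\le Aw$ and $w/A\le\hat w\le Aw$.
\item[(b)] If $\util\ge Aw$, the binomial test rejects with probability at least $1-(16+8\log(1/\alpha))/A^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\Var\hat\util\le4w^2$ and $\E\hat w^2=w^2$. Also $\E(N_Q+1)^{-1}\le1\wedge(N\rho)^{-1}$, so $\E\hat w^{-2}\le2w^{-2}$. Markov's inequality gives (a). By Hoeffding's inequality, the test rejects whenever $\hat\util\ge\sqrt{2\log(1/\alpha)}\,\hat w$. In (b), the left side is below $Aw/2$ with probability at most $16/A^2$. The right side exceeds $Aw/2$ with probability at most $8\log(1/\alpha)/A^2$.
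\end{proof}

\subsection{Proof of Theorem~\ref{thm:utility}}\label{app:utility}

We take $\eps<1$ and prove the bound with $6\eps$ in place of $\eps$.

\medskip\noindent\textbf{Step 1: the procedure.} Let $m:=\lceil1/\eps\rceil$. Run the given procedure on $m+1$ independent batches to obtain $\reg_0,\dots,\reg_m$. Form the $2^m$ candidates $\reg_0\cap\bigcup_{j\in J}\reg_j$ for $J\subseteq\{1,\dots,m\}$. On $N$ further points, find the candidate maximizing $L(Q):=\hat\util(Q)-2A^2\hat w(Q)$. If this maximum is positive, test that candidate on another $N$ points. Otherwise abstain. Choose $A$ so that $7\cdot2^m/A^2\le\eps$ and the failure probability in Lemma~\ref{lem:holdout}(b) is at most $\eps$. We choose $N=O(n)$ in Step~3.

Condition on $\reg_0,\dots,\reg_m$. With probability at least $1-\eps$, every candidate satisfies
\[
\util(Q)-3A^3w(Q)\le L(Q)\le\util(Q)-Aw(Q).
\]
On this event, a tested candidate has utility at least $\max_QL(Q)$ and passes with probability at least $1-\eps$. Off this event, the output is still a subset of $\reg_0$, so its utility is at least $-\util(\reg_0)_--u^*$. Let $Z:=\max_Q(\util(Q)-3A^3w(Q))_+$, which lies in $[0,u^*]$. Then
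\[
\E\,\util(\reg_{\mathrm{ds}})\ge\E Z-3\eps u^*-\eps\,\E\,\util(\reg)_- .
\]
It remains to show that
\begin{equation}\label{eq:Z}
\E Z\ge\E\,\util(\reg)_+-(\alpha+3\eps)u^* .
\end{equation}
Replacing $\mu$ by $\mu\wedge\tau$ makes every nonempty region null, and changes the law of $n$ observations by at most $nu^*$ in total variation. If $nu^*<\eps$, the power is therefore at most $\alpha+\eps$, and \eqref{eq:Z} is trivial. Assume from now on that $nu^*\ge\eps$.

\medskip\noindent\textbf{Step 2: a consequence of validity.} Let $\Delta:=(1-|\tau|)/3$, $\lambda:=n/(\Delta\eps^2)$, and $D:=\{x:|\mu(x)-\tau|\le\Delta\}$. Let $h$ maximize
\[
\Phi(h):=\E\min\Big\{1,\frac1{u^*}\int_\reg h\Big\}-\lambda\int h^2\qquad\text{over }0\le h\le\Delta\ind_D .
\]
A maximizer exists because $\Phi$ is concave and continuous on a closed bounded convex subset of $L^2$. Since $\Phi(h)\ge\Phi(0)=0$, we have $\int h^2\le1/\lambda$.

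Call a region $Q$ \emph{light} if $\int_Qh<u^*$. Every other region is null under the regression function $\mu-h$. On $D$ we have $1-(\mu-h)^2\ge\Delta$, so the chi-squared divergence of one observation under $\mu$ from one under $\mu-h$ is at most $\int h^2/\Delta\le\eps^2/n$. By Pinsker's inequality and validity,
\begin{equation}\label{eq:light}
\Prb(\reg\text{ is not light})\le\alpha+\eps .
\end{equation}

Let $\pi(x):=\Prb(x\in\reg,\ \reg\text{ is light})$ and $D':=D\cap\{h\le\Delta/2\}$. For $E\subseteq D'$, the function $h+s\ind_E$ is feasible for small $s>0$. The right derivative of $\Phi(h+s\ind_E)$ at zero is $\int_E(\pi/u^*-2\lambda h)$, and it must be nonpositive. Thus
\begin{equation}\label{eq:foc}
\pi\le2\lambda u^*h\quad\text{almost everywhere on }D'.
\end{equation}

\medskip\noindent\textbf{Step 3: a good candidate.} Let $Q^*$ be the candidate with $J=\{j\ge1:\reg_j\text{ is light}\}$. Let $I$ indicate that $\reg_0$ is light and $\util(\reg_0)>0$. The utility lost by trimming is bounded by
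\begin{equation}\label{eq:trim}
\E\Big[I\int_{\reg_0\setminus Q^*}(\mu-\tau)_+\Big]\le\int(\mu-\tau)_+\,\pi(1-\pi)^m\le\frac{u^*}m\le\eps u^* .
\end{equation}
When $I=1$, \eqref{eq:foc} gives $\E[\rho(Q^*\cap D')\mid\reg_0]\le m\int_{\reg_0\cap D'}\pi\le2m\lambda(u^*)^2$. In addition, $\int_{\reg_0}|\mu-\tau|\le2u^*$, so $\rho(\reg_0\setminus D)\le2u^*/\Delta$. Finally, $\rho(D\setminus D')\le4/(\lambda\Delta^2)$. Since $nu^*\ge\eps$, these bounds give $\E[I\rho(Q^*)]\le C_1n(u^*)^2$, with $C_1$ depending only on $\eps$ and $\tau$. Hence
\[
\E[I\,w(Q^*)]\le u^*\sqrt{C_1n/N}+1/N\le\frac{\eps u^*}{3A^3}
\]
when $N$ is a large enough multiple of $n$. Combining this with \eqref{eq:light} and \eqref{eq:trim} proves \eqref{eq:Z}. \qed

\subsection{Proof of Lemma~\ref{lem:mass}}\label{app:mass}

We use the sequential error control lemma of \citet[Section~3.5]{CSJ}, which states the following. Let $H_t\in\F_t$ be events, and suppose that \eqref{eq:cond} holds on $H_t$ whenever no earlier test has rejected. If $\prod_t(1-\alpha_t)\ge1-\alpha$, then with probability at most $\alpha$ the first rejection occurs at a step $t$ where $H_t$ holds.

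Let $P_0$ have the same covariate law as the true distribution $P$, with $Y$ independent of $X$ and of mean $\tau$. Then $P\ll P_0$, and every nonempty region is null under $P_0$. On the event that $\reg_t$ contains no sample point, the whole sample has been revealed, so the likelihood ratio of $P$ to $P_0$ is $\F_t$-measurable there. For nonempty $\reg_t$, inequality \eqref{eq:cond} therefore transfers from $P_0$ to $P$ on that event. Take $H_t$ to be the event that $\reg_t$ is nonempty and is either null or free of sample points. A region of this kind is reported with probability at most $\alpha$.

Next, rerun the shrinking steps with the same seed and with point $i$ removed. Let $\reg^{(i)}$ be the first region of mass less than $v$ in that run, or $\emptyset$ if there is none. A point that stays in the current region has not affected any threshold, so the two runs agree as long as $X_i\in\reg_t$. Since the regions are nested, $X_i\in\reg_t$ and $\rho(\reg_t)<v$ imply $X_i\in\reg^{(i)}$. This has probability at most $v$, because $\reg^{(i)}$ is independent of $X_i$. A union bound over $i$ completes the proof. \qed

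\subsection{Proof of Theorem~\ref{thm:extrap}}\label{app:extrap}

For $u\in(-1,1)^d$, multilinearity gives $F(z)=\sum_A\partial_AF(u)\,(z-u)_A$. Taking $z$ to have independent $\pm1$ coordinates with means $u_j$ yields
\begin{equation}\label{eq:parseval}
\sum_A(\partial_AF(u))^2\prod_{j\in A}(1-u_j^2)\le1 .
\end{equation}

\begin{lemma}[Sampling error]\label{lem:sampling}
If $\|tb\|_\infty\le1/4$ and $m\ge2t$, then $z=t\hat b^{(k+1)}$ satisfies
\[
\Prb(|F(z)-F(tb)|>\eps)\le\frac1\eps\Big(\frac{2t}{\sqrt m}+\frac{4t^2}m\Big)+2d\,e^{-m/(32t^2)} .
\]
\end{lemma}

\begin{proof}
Let $V_1,\dots,V_m$ be the vectors $YS$ in the batch. They have mean $b$ and second moment matrix $I$. Their law has density at most $2$ with respect to the uniform law on $\{-1,1\}^d$. Put $h:=t/m$ and $u_i:=h\sum_{l<i}V_l+h(m-i)b$. Then
\[
F(z)-F(tb)=\sum_{i=1}^m\big[F(u_i+hV_i)-F(u_i+hb)\big].
\]
The $i$th term equals $h\nabla F(u_i)\cdot(V_i-b)+R_i(V_i)-R_i(b)$, where
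\[
R_i(v):=\sum_{|A|\ge2}h^{|A|}\partial_AF(u_i)\,v_A .
\]
Condition on $V_1,\dots,V_{i-1}$ and suppose that $\|u_i\|_\infty\le1/2$. Then \eqref{eq:parseval} gives $\sum_A(\partial_AF(u_i))^2(3/4)^{|A|}\le1$. Write $x:=4h^2/3\le1/3$. The linear term has mean zero and variance at most $x$. Orthogonality under the uniform law gives $\E R_i(V_i)^2\le2x^2$. Cauchy--Schwarz gives $R_i(b)^2\le e^x-1-x\le x^2$. The two remainders therefore have total expected absolute value at most $4h^2$.

The linear terms are martingale differences. Hence the sum over those $i$ with $\|u_i\|_\infty\le1/2$ has expected absolute value at most $\sqrt{mx}+4mh^2\le2t/\sqrt m+4t^2/m$. Finally, $u_i=h(m-1)b+h\sum_{l<i}(V_l-b)$. By Hoeffding's maximal inequality, some $u_i$ has $\|u_i\|_\infty>1/2$ with probability at most $2de^{-m/(32t^2)}$.
\end{proof}

\begin{lemma}[Rounding error]\label{lem:round}
Given $z\in(-1,1)^d$, the rounding in Algorithm~\ref{alg:extrap} satisfies $\E(F(a)-F(z))^2\le\|z\|_\infty$.
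\end{lemma}

\begin{proof}
The $a_j$ are independent, with means $z_j$ and variances $|z_j|(1-|z_j|)\le\|z\|_\infty(1-z_j^2)$. Expand $F(a)$ around $z$ and apply \eqref{eq:parseval}.
\end{proof}

\begin{lemma}[Moment estimates]\label{lem:moments}
For $0\le\ell\le k$, the estimate $\hat M_\ell$ is unbiased and has variance at most $\{(1+d/m)^\ell+2^\ell\}/m$.
\end{lemma}

\begin{proof}
The case $\ell=0$ is immediate. For $\ell\ge1$, unbiasedness follows from the independence of the batches. Write $\hat M_\ell=\sum_{|A|=\ell}\hat g_AB_A$, where $B_A$ averages $\prod_r\hat b^{(r)}_{j_r}$ over the orderings of $A$. Given batches $1,\dots,\ell$, orthonormality of the $S_A$ bounds the variance by
\[
\frac1m\sum_AB_A^2\le\frac1m\prod_{r\le\ell}|\hat b^{(r)}|^2 .
\]
This has expectation at most $(1+d/m)^\ell/m$. The conditional mean is $\langle T,\hat b^{(1)}\otimes\dots\otimes\hat b^{(\ell)}\rangle$ for a fixed tensor $T$ of norm at most one. With $\Sigma:=\operatorname{Cov}(\hat b^{(r)})\preceq I/m$, its variance is at most
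\[
\big\|(bb^\top+\Sigma)^{\otimes\ell}-(bb^\top)^{\otimes\ell}\big\|_{\mathrm{op}}\le(1+1/m)^\ell-1\le2^\ell/m .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extrap}]
For $m\ge Cd^{k/(k+1)}\ge C\sqrt d$, the bounds in Lemmas~\ref{lem:sampling} and~\ref{lem:moments} tend to zero as $C\to\infty$, uniformly in $d$. Also, $\hat\Psi$ is a uniformly continuous function of $(\hat M_0,\dots,\hat M_k)$. Using Hoeffding's inequality for the first event, we may thus choose $C$ so that each of
\[
\|z-tb\|_\infty\le\eta,\qquad|\hat\Psi-\Psi|\le\eps
\]
fails with probability at most $\delta/4$, and so that the bound in Lemma~\ref{lem:sampling} is at most $\delta/4$.

If $\|tb\|_\infty>3\eta$, the first event forces abstention, and (a) holds. Otherwise $\|tb\|_\infty\le1/4$, so Lemma~\ref{lem:sampling} applies. By Lemma~\ref{lem:round}, the probability of reporting a region with $|F(a)-F(z)|>\eps$ is at most $2\eta/\eps^2\le\delta/4$. Outside these four failures, any reported region satisfies
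\[
\mu(\reg)=F(a)\ge F(tb)-2\eps\ge\Psi-2\eps\ge\hat\Psi-3\eps>\tau .
\]
This proves (a). Under the conditions of (b), the same events give $\|z\|_\infty\le2\eta$ and $\hat\Psi-3\eps>\tau$, so the algorithm does not abstain.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:index}}\label{app:index}

In this subsection $X_j$ denotes the $j$th coordinate of $X$.

\medskip\noindent\textbf{Part (a).} All limits are uniform over $\mathcal P_d$. Let $\kappa:=\E|X_1|$ and $\omega:=\E f'(G)$, which is positive because $f$ is nondecreasing and nonconstant. With $W_j:=\beta\cdot X-\beta_jX_j$, Taylor's theorem and the central limit theorem give
\[
b_j=\E\big[S_j\{f(W_j+\beta_jX_j)-f(W_j)\}\big]=\beta_j(\kappa\omega+o(1)).
\]
Hence $\|b\|_\infty\to0$ and $M_1\to(\kappa\omega)^2$. Also $M_0\to\E f(G)$.

For fixed $t$, we have $F(tb)=\E f(\sum_j\beta_j|X_j|S_j')$, where the $S_j'$ are independent signs with means $tb_j$, independent of $X$. Lyapunov's theorem gives $F(tb)\to\E f(G+t\kappa^2\omega)$. Choose $t$ so that this limit exceeds $\tau+6\eps$ for some $\eps\in(0,1)$. Then choose $k$ with $2r_k(t^2)\le\eps$. By \eqref{eq:psi}, Theorem~\ref{thm:extrap}(b) applies for large $d$.

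For the last claim take $k=1$ and $t=1/2$. Since $r_1(x)\le0.8x$ on $[0,1/4]$, we have $\Psi\ge M_0+0.3M_1$, and Theorem~\ref{thm:extrap}(b) applies for small enough $\eps$.

\medskip\noindent\textbf{Part (b).} Draw $\beta$ uniformly from the unit sphere. Then $\|\beta\|_\infty\le d^{-1/3}$ with probability tending to one. Fix a region $Q$, possibly involving the auxiliary coordinate, with $\rho(Q)\ge d^{-2}$. If a random variable $V$ satisfies $\E e^{V^2/K^2}\le2$, Jensen's inequality gives
\[
\E[\,|V|\mid Q]\le K\sqrt{\log(2d^2)} .
\]
This applies, with an absolute constant $K$, to $V=u\cdot X$ for any unit vector $u$, and to $V=|X|-\sqrt d$ \citep[Theorem~3.1.1]{Vershynin}.

The first choice shows that $\beta\mapsto\mu_\beta(Q)$ is $O(\sqrt{\log d})$-Lipschitz. Since $\E_\beta f(\beta\cdot x)=\E f(|x|\beta_1)$, the second shows that $\E_\beta\,\mu_\beta(Q)=\E f(G)+o(1)$, uniformly in $Q$. An $L$-Lipschitz function on the sphere exceeds its mean by $s$ with probability at most $2e^{-c'ds^2/L^2}$, for an absolute $c'>0$ \citep[Theorem~5.1.4]{Vershynin}. So for some $c_1>0$ and all large $d$,
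\[
\Prb_\beta(\mu_\beta(Q)>\tau)\le2e^{-c_1d/\log d}.
\]

Condition on the $N$ sampled covariates and all auxiliary randomness, which are independent of $\beta$. The output is then one of at most $2^N$ fixed regions. It is non-null with mass at least $d^{-2}$ with probability at most $2^{N+1}e^{-c_1d/\log d}$, which vanishes for $N\le c_1d/\log d$. Lemma~\ref{lem:mass} with $v=d^{-2}$ bounds the power, averaged over $\beta$, by $\alpha+o(1)$.

\medskip\noindent\textbf{Part (c).} Draw $\beta,\beta'$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. By symmetry, $\bar\mu:=\E_Xf(\beta\cdot X)$ does not depend on $\beta$, and it tends to $\E f(G)\in(-1,\tau)$. Let $P_0$ make $Y$ independent of $X$ with mean $\bar\mu$. For large $d$, a valid procedure has power at most $\alpha$ under $P_0$. With $n$ samples, the likelihood ratio of the mixture over $\beta$ to $P_0$ has second moment
\[
\E_{\beta,\beta'}\Big(1+\frac{\operatorname{Cov}_X(f(\beta\cdot X),f(\beta'\cdot X))}{1-\bar\mu^2}\Big)^n .
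\]
For Gaussian $X$, the Hermite expansion bounds the covariance by $|\beta\cdot\beta'|$. For Rademacher $X$, the two indices are $V+V'$ and $V-V'$ for independent sums $V,V'$. Each sum is within Wasserstein distance $O(d^{-1/2})$ of a centered Gaussian with the same variance \citep{Ross}. The same bound thus holds with an added $O(d^{-1/2})$.

The second moment is therefore at most $\E\exp\{C n(|\beta\cdot\beta'|+d^{-1/2})\}$. Since $\sqrt d\,\beta\cdot\beta'$ is sub-Gaussian, this tends to one when $n=o(\sqrt d)$. The total variation distance vanishes, and the average power is at most $\alpha+o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:unknown}}\label{app:unknown}

\noindent\textbf{The alternatives.} Let $X=(H,Z)\in\{1,\dots,B\}\times\{-1,1\}^q$ with $q:=\lceil C_0\log^3B\rceil$, and put $s:=\sqrt{L/q}$. The constant $L$ is chosen in part (a), and then $C_0$ is chosen in part (b). Let $\Delta:=(1+\tau)/4$.

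For $\sigma\in\{-1,1\}^{B\times q}$, define $P_\sigma$ as follows. The stratum $H$ is uniform, and $Y$ is independent of $H$ with mean $\tau-3\Delta>-1$. Given $(H,Y)$, the $Z_j$ are independent with means $sY\sigma_{Hj}$. Let $\mathcal Q_B$ be the set of all $P_\sigma$.

\medskip\noindent\textbf{Part (a).} For an arbitrary distribution, define
\begin{align*}
m_h&:=B\,\Prb(H=h),&a_h&:=B\,\E[YZ\ind\{H=h\}],\\
r_h&:=B\,\E[\mu(X)^2\ind\{H=h\}],&\Sigma_h&:=B\,\E[(ZZ^\top-I)\ind\{H=h\}].
\end{align*}
Let $\theta=(\theta_0,\theta_1,\theta_2)$ collect the averages over $h$ of $m_h^2$, $|a_h|^2$, and $\|\Sigma_h\|_F^2$. Let $\bar r$ be the root mean square of the $r_h$.

Cauchy--Schwarz within a stratum gives $|a_h|^2\le r_h(m_h+\|\Sigma_h\|_F)$, and so $\theta_1\le\bar r(\sqrt{\theta_0}+\sqrt{\theta_2})$. The $m_h$ average to one and $r_h\le m_h$. Averaging $r_h^2\le r_h+r_h(m_h-1)$ thus gives $\bar r^2\le\E\mu(X)^2+\sqrt{\theta_0(\theta_0-1)}$. Therefore
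\begin{equation}\label{eq:gamma}
\E\mu(X)^2\ \ge\ \Gamma(\theta):=\frac{\theta_1^2}{(\sqrt{\theta_0}+\sqrt{\theta_2})^2}-\sqrt{\theta_0(\theta_0-1)} .
\end{equation}

With $e_h$ the standard basis vectors, $\theta_i=|\E\psi_i|^2$ for
\[
\psi_0:=\sqrt B\,e_H,\qquad\psi_1:=\sqrt B\,e_H\otimes YZ,\qquad\psi_2:=\sqrt B\,e_H\otimes(ZZ^\top-I).
\]
Let $\hat\theta_i$ be the inner product of the averages of $\psi_i$ in two independent batches of size $m$. It is unbiased. For an independent copy $\psi_i'$ we have $|\langle\psi_i,\psi_i'\rangle|\le Bq^2\ind\{H=H'\}$. Hence $\|\operatorname{Cov}\psi_i\|_F^2\le\E\langle\psi_i,\psi_i'\rangle^2\le Bq^4\theta_0$. Take $m:=\lceil q^2\sqrt B/\omega\rceil$ with $\omega\le1$. Since $\theta_0\ge1$,
\begin{equation}\label{eq:relvar}
\Var\hat\theta_i\le2\omega\theta_i\sqrt{\theta_0}+\omega^2\theta_0\le3\omega\|\theta\|_\infty^2 .
\end{equation}

Choose $J$ so that, under $P_\sigma$, a set of $J$ observations includes one with $Y=1$ with probability at least $1-\delta/3$. Put $\gamma:=\delta(1-\tau)^2/(3J)$ and $\theta^*:=(1,L,L^2)$. Choose $L$ so that $\Gamma(\theta^*)=L^2/(1+L)^2>1-\gamma$. By \eqref{eq:gamma} and continuity, there is $\xi>0$ such that $\|\theta-\theta^*\|_\infty\le2\xi$ implies $\E\mu(X)^2\ge1-\gamma$.

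The procedure abstains unless $\|\hat\theta-\theta^*\|_\infty\le\xi$. If this check passes, it examines $J$ further observations and reports $\{X_i\}$ for the first one with $Y_i=1$, if there is one.

By \eqref{eq:relvar}, a small constant $\omega$ makes $\|\hat\theta-\theta\|_\infty/\|\theta\|_\infty$ as small as we wish with probability $1-\delta/3$, under every distribution. For such an $\omega$, if $\E\mu(X)^2<1-\gamma$, the check passes with probability at most $\delta/3$. If instead $\E\mu(X)^2\ge1-\gamma$, then $\E(Y-\mu(X))^2\le\gamma$, and a null region is reported with probability at most
\[
J\,\Prb(Y=1,\ \mu(X)\le\tau)\le J\gamma/(1-\tau)^2=\delta/3 .
\]
This proves validity. Under $P_\sigma$ we have $\theta=(1,L,L^2(1-1/q))\to\theta^*$. For large $B$, the check then passes with probability at least $1-\delta/3$, and a non-null region is reported with probability at least $1-\delta$. The sample size is $2m+J=\Theta(\sqrt B\log^6B)$.

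\medskip\noindent\textbf{Part (b).} Draw $\sigma$ uniformly. For $N\le B$, every stratum contains at most $\log B$ observations, except with probability at most $B/\lceil\log B\rceil!=o(1)$. Condition on such a sample and on all auxiliary randomness. This fixes the output $\reg$.

The $\sigma_{hj}$ remain independent, with posterior means
\[
\tanh\Big(\operatorname{artanh}(s)\sum_{i:H_i=h}Y_iZ_{ij}\Big),
\]
which are at most $2s\log B$ in absolute value for large $B$. Let $\bar P$ be the posterior average of $P_\sigma$, and let $\bar\mu$ be its regression function. Under $\bar P$, given $H=h$ and $Y$, the $Z_j$ are independent with means $Yw_{hj}$, where
\[
|w_h|^2\le4qs^4\log^2B\le\frac{4L^2}{C_0\log B}.
\]
The event $\bar\mu(X)>\tau-2\Delta$ requires the log likelihood ratio $2\sum_jZ_j\operatorname{artanh}(w_{hj})$ to exceed a positive constant depending only on $\tau$. Given $(H,Y)$, this sum has mean at most $4|w_h|^2$ and independent terms bounded by $4|w_{hj}|$. For a large enough $C_0$, Hoeffding's inequality gives $\bar P(\bar\mu(X)>\tau-2\Delta)\le1/B$.

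Let $\bar\rho$ be the mass of $\reg$ under $\bar P$, and let $W(\sigma):=\E_{P_\sigma}[(Y-\tau+\Delta)\ind_\reg]$. The posterior mean of $W$ is at most $2/B-\Delta\bar\rho$. The strata contribute independent terms to $W$. Each is bounded by twice the mass of $\reg$ in that stratum, and that mass is at most $1/B$. The posterior variance of $W$ is therefore at most $4\bar\rho/B$.

If $\reg$ is non-null and $\rho(\reg)\ge v$, then $W\ge\Delta v$. For $v\ge4/(\Delta B)$, Chebyshev's inequality bounds the posterior probability of this event by
\[
\frac{4\bar\rho/B}{\Delta^2(v+\bar\rho)^2/4}\le\frac4{\Delta^2Bv}.
\]
Apply Lemma~\ref{lem:mass} with $v=(NB)^{-1/2}$. The power averaged over $\sigma$ is at most $\alpha+O(\sqrt{N/B})+o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:quadratic}}\label{app:quadratic}

Write $p:=(1+\mu)/2$ and $p_0:=(1+\tau)/2$. Let $T\in[0,1]$ be the probability that the given procedure reports a nonempty region on a given sample, averaged over orderings of that sample. For $q:\X\to[0,1]$, let $\Pi(q)$ be the mean of $T$ when $X$ has its true law and $\Prb(Y=1\mid X)=q(X)$. Validity gives $\Pi(q)\le\alpha$ whenever $q\le p_0$, and by assumption $\Pi(p)\ge\alpha+\gamma$.

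\begin{lemma}[A low-variance gradient]\label{lem:gradient}
Given $q$ and $2n-1$ fresh observations, one can compute a random function $\psi$ on $\X$ with $|\psi|\le2n$ and
\[
\E\int\psi\,(p-q)=\Pi(p)-\Pi(q),\qquad\E\int\psi^2\{q(1-q)+(p-q)^2\}\le3n .
\]
\end{lemma}

\begin{proof}
Let $\bar T$ be the average of $T$ over the $n$-subsets of $2n$ points. Consider their Hoeffding decompositions under any i.i.d.\ law. The variance of the order-$j$ part of $\bar T$ is $\binom nj/\binom{2n}j\le2^{-j}$ times that of $T$, and a fraction $j/(2n)$ of it involves the last point. Since $\Var T\le1/4$ and $j2^{-j}\le1/2$,
\begin{equation}\label{eq:influence}
\E\Var(\bar T\mid\text{the first }2n-1\text{ points})\le\frac1{16n}.
\end{equation}

Draw $s\in(0,1)$ with density $1/(\pi\sqrt{s(1-s)})$. Independently keep each observed outcome with probability $s$, and otherwise redraw it from $q$. The resulting points have success probability $q_s:=q+s(p-q)$. Let $D(x)$ be the value of $\bar T$ on these points together with $(x,1)$, minus its value on them together with $(x,-1)$. Half of the subsets contain the last point, so $|D|\le1/2$. Set $\psi:=2\pi n\sqrt{s(1-s)}\,D$, which satisfies $|\psi|\le2n$.

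The first identity follows by integrating $\frac{d}{ds}\Pi(q_s)=2n\,\E[\int D\,(p-q)\mid s]$. For the second claim, $\E[\int q_s(1-q_s)D^2\mid s]$ is the expected variance of $\bar T$ given everything except the last outcome. By \eqref{eq:influence} it is at most $1/(16n)$. Since $q_s(1-q_s)\ge s(1-s)\{q(1-q)+(p-q)^2\}$, the required expectation is at most $\pi^2n/4\le3n$.
\end{proof}

Let $\delta':=\delta/4$ and $K:=1+\log(1/\min\{p_0,1-p_0\})$, and set
\[
\eta:=\frac{\gamma\delta'}{12n},\qquad J:=\Big\lceil\frac{48Kn}{\gamma^2\delta'}\Big\rceil .
\]
Start from $q_1\equiv p_0$. At step $t\le J$, apply Lemma~\ref{lem:gradient} to $q_t$ to obtain $\psi_t$, and define pointwise
\[
\operatorname{logit}\tilde q_t:=\operatorname{logit}q_t+\eta\psi_t,\qquad q_{t+1}:=\tilde q_t\wedge p_0,\qquad o_t:=\operatorname{logit}\tilde q_t-\operatorname{logit}q_{t+1}.
\]
Our score is the total amount removed by clipping, $W:=\sum_to_t$. It takes values in $[0,2n\eta J]$.

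Let $\Lambda(\theta):=\log(1+e^\theta)$. As a function of $\theta=\operatorname{logit}q$, the Bernoulli divergence $\operatorname{kl}(p,q)$ equals $\Lambda(\theta)-p\theta$ plus a constant. Because $|\Lambda'''|\le\Lambda''$ and $|\eta\psi_t|\le1/2$,
\[
\operatorname{kl}(p,\tilde q_t)-\operatorname{kl}(p,q_t)\le-\eta\psi_t(p-q_t)+\eta^2\psi_t^2q_t(1-q_t).
\]
Convexity of $\Lambda$ gives $\operatorname{kl}(p,q_{t+1})-\operatorname{kl}(p,\tilde q_t)\le(p-p_0)o_t$. Summing, and using $\operatorname{kl}(p,p_0)\le K$, we obtain
\[
\int(p-p_0)W\ \ge\ \eta\sum_t\int\psi_t(p-q_t)-\eta^2\sum_t\int\psi_t^2q_t(1-q_t)-K .
\]
Each term of the first sum has conditional mean at least $\gamma$ and conditional variance at most $3n$. By Chebyshev's inequality, that sum is at least $3J\gamma/4$ with probability at least $1-\delta'$. By Markov's inequality, the second sum is at most $3nJ/\delta'$ with probability at least $1-\delta'$. On both events the right side is at least $\eta J\gamma/2-K\ge\eta J\gamma/4$.

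Since $2\int(p-p_0)W=\int_0^{2n\eta J}\util(\{W>u\})\,du$, some level set of $W$ has utility at least $\gamma/(4n)$. The level sets are nested. By the Dvoretzky--Kiefer--Wolfowitz inequality, $O(n^2)$ further observations estimate all their utilities to within $\gamma/(16n)$, with probability at least $1-\delta'$. The empirically best level set then has utility at least $\gamma/(8n)$. By Lemma~\ref{lem:holdout}(b), the binomial test on a final $O(n^2)$ observations rejects with probability at least $1-\delta'$. The total sample size is $O(nJ+n^2)=O(n^2)$, and the total failure probability is at most $4\delta'=\delta$. \qed

\end{document}
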